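# Minimax propagation of chaos for the genealogies of online unbiased genetic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study genetic approximations of a Feynman-Kac measure on paths of length $n$ which produce $M$ offspring and keep $N$ survivors per generation. We construct an unbiased selection rule, using no future fitness values, under which $q$ ancestral lines are within $Cq^2(n/M+n^\beta/N)$ of independent exact samples in total variation. For Markov models with $\mathbb L_\alpha$-bounded mutation densities and bounded ratios of present and expected future fitness, $\beta=\max\{1/2,\alpha/(3\alpha-2)\}$. For independent letters from a $d$-letter alphabet and a path-dependent fitness whose memory fades at a geometric rate $\theta>d^{-1/2}$, $\beta=\log d/\log(d/\theta^2)$. In both classes we prove matching worst-case lower bounds for all online unbiased schemes. They hold for the mean square error of the unnormalized estimates. They hold in total variation, for $q\ge2$, provided the scheme estimates the normalizing constant within a factor two with probability at least one half.

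*Key words and phrases.* Feynman-Kac formula, genetic algorithms, genealogy, propagation of chaos, path degeneracy, vector balancing.

## 1. Introduction

Del Moral and Miclo [8] showed that the ancestral lines of a genetic algorithm approximate a Feynman-Kac measure on path space. They conjectured that $q$ lines out of $N$, observed at time $n$, are within $q^2c(n)/N$ of independent samples in total variation. This is now known, with $c(n)$ of order $n$ under the usual stability conditions [4, 5]. The linear growth reflects path degeneracy: after about $N$ generations the population has a single ancestor, and the genealogical tree no longer represents the path measure.

This paper determines how much of the degeneracy a better selection rule can remove. The answer appears once the number $M$ of offspring is separated from the number $N$ of survivors. Random mutation costs $n/M$. The cost of selection can be lowered from $n/N$ to $n^\beta/N$, and in the worst case no further. The exponent $\beta\in[1/2,1]$ measures how well the unknown future fitness can be represented in a fixed Hilbert space.

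Section 1.1 defines the competing algorithms, Section 1.2 states the results and Section 1.3 discusses earlier work. As in [8], $\|f\|$ is the supremum norm and $\|\mu\|_{\rm tv}=\sup_{\|f\|\le1}|\mu(f)|$. Hilbert norms are written $|\cdot|$. A *segment* is a set of consecutive integers. The positive constants $c,C$ may change from line to line, and depend only on the parameters in the assumptions.

### 1.1. Feynman-Kac formulae and online schemes

Let $X_k=(X'_0,\dots,X'_k)\in E_k=E'_0\times\dots\times E'_k$ be a path-valued Markov chain on arbitrary measurable spaces. Its transition $K_k$ appends one coordinate. We let $X_{-1}$ be the empty path, so that $K_0$ is the law of $X_0$. Given bounded positive fitness functions $g_k$ on $E_k$, put $Q_k(x,dy)=K_k(x,dy)g_k(y)$ and

$$\gamma_n(f)=\mathbb E\Big(f(X_n)\prod_{k=0}^ng_k(X_k)\Big),\qquad \eta_n=\frac{\gamma_n}{\gamma_n(1)}.\tag{1}$$

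The factor $g_n$ is included because we observe the population after selection. The expected future fitness of a path $x\in E_k$ is

$$h_{k,n}(x)=\mathbb E\Big(\prod_{p=k+1}^ng_p(X_p)\,\Big|\,X_k=x\Big).\tag{2}$$

**Definition 1.1.** An *$(M,N)$-scheme* is a randomized rule producing nonnegative measures $\gamma_k^N$ on $E_k$, each with at most $N$ atoms. It starts from the unit mass on the empty path. Step $k$ has three stages.

1. *Reproduction.* It chooses $M$ parents with nonnegative weights, repetitions allowed, forming a measure with conditional mean $\gamma^N_{k-1}$.
2. *Mutation.* The parents are extended independently according to $K_k$, and their weights are multiplied by $g_k$.
3. *Selection.* It chooses $\gamma_k^N$, with conditional mean equal to the weighted offspring measure.

The rule may use all the transitions, the horizon and its own past. At step $k$ it may not use $g_p$ for $p>k$. For $M=\infty$ we replace the three stages by the sole requirement that $\gamma_k^N$ have conditional mean $\gamma^N_{k-1}Q_k$.

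The model of [8] is an $(N,N)$-scheme. So are its variants with stratified, residual, sorted or adaptive resampling. For any scheme we set

$$Z_n=\frac{\gamma_n^N(1)}{\gamma_n(1)},\qquad \eta_n^N=\frac{\gamma_n^N}{\gamma_n^N(1)},\qquad \mathbb P_n^{(N,q)}=\mathbb E\big((\eta_n^N)^{\otimes q}\big),$$

with $\eta_n^N$ arbitrary when $Z_n=0$. Thus $\mathbb P_n^{(N,q)}$ is the law of $q$ complete ancestral lines sampled from the population. With equal weights, sampling without replacement changes this law by at most $q^2/N$.

### 1.2. Statement of the main results

Our conditions involve a constant $\kappa$ and a parameter $\tau\in[0,1]$.

$(\mathscr G)$ For all $k$ and all $x,y\in E_k$, $g_k(x)\le\kappa g_k(y)$.

$(\mathscr H)_\tau$ For each $k\ge0$ and $b\ge1$, we are given in advance a map $\phi_{k,b}$ from $E_k$ into the unit ball of a Hilbert space, with measurable inner products. For each $n\ge k$, there are a vector $u$ and a measurable function $e$ such that

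$$\frac{h_{k,n}}{\inf h_{k,n}}=\langle\phi_{k,b},u\rangle+e,\qquad |u|^2+b\|e\|^2\le\kappa b^\tau .$$

The algorithm never sees $u$ or $e$. Taking $b=1$ shows that $\sup h_{k,n}/\inf h_{k,n}\le C$, and $(\mathscr H)_1$ asks for nothing more. No forgetting of the initial condition is assumed. Put

$$\beta=\frac1{2-\tau},\qquad \varepsilon_n=\frac{n+1}{M}+\frac{(n+1)^\beta}{N}.\tag{3}$$

**Theorem 1.2.** *Assume $(\mathscr G)$ and $(\mathscr H)_\tau$, and let $M$ be a multiple of $N$. The balanced model of Section 2.2 is an $(M,N)$-scheme with equally weighted survivors, which depends neither on $n$ nor on $q$. There is $C=C(\kappa)$ such that, for all $n\ge0$ and $q\ge1$,*

$$\big\|\mathbb P_n^{(N,q)}-\eta_n^{\otimes q}\big\|_{\rm tv}\le Cq^2\varepsilon_n,\tag{4}$$

$$\varepsilon_n\le1\ \Longrightarrow\ \sup_{\|f\|\le1}\mathbb E\Big|\frac{\gamma_n^N(f)}{\gamma_n(1)}-\eta_n(f)\Big|^2\le C\varepsilon_n.\tag{5}$$

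*If the maps $\phi_{k,b}$ do not depend on $b$, then for all $0\le p\le n$,*

$$\mathbb P(\text{two lines sampled at time }n\text{ have the same ancestor at time }p)\le C\varepsilon_{n-p}.\tag{6}$$

*If every $K_k(x,\cdot)$, $k\ge1$, has finite support, the same statements hold with $M=\infty$.*

We apply this to two classes of models.

$(\mathscr D)_\alpha$, $1\le\alpha\le\infty$. The sequence $X'$ is a Markov chain with transitions $l_k(x,y)\lambda_k(dy)$, where $\lambda_k$ is a probability measure and $\sup_x\|l_k(x,\cdot)\|_{\mathbb L_\alpha(\lambda_k)}\le\kappa$. The function $g_k$ depends only on $x'_k$. The ratios $\sup g_k/\inf g_k$ and $\sup h_{k,n}/\inf h_{k,n}$ are at most $\kappa$.

$(\mathscr M)_{d,\theta}$, $d\ge2$, $0<\theta<1$. The variable $X'_0$ is a left-infinite word on $d$ letters, and $X'_1,X'_2,\dots$ are letters appended to it. These variables are independent. Whenever $x$ and $y$ have the same last $j\ge0$ letters, $|\log g_k(x)-\log g_k(y)|\le\kappa\theta^j$.

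Proposition 2.3 shows that Theorem 1.2 applies with the following exponents.

| Class | $\tau$ | $\beta$ |
|---|---|---|
| $(\mathscr D)_\alpha$, $1\le\alpha<2$ | $2/\alpha-1$ | $\alpha/(3\alpha-2)$ |
| $(\mathscr D)_\alpha$, $2\le\alpha\le\infty$ | $0$ | $1/2$ |
| $(\mathscr M)_{d,\theta}$, $d\theta^2>1$ | $\log(d\theta^2)/\log d$ | $\log d/\log(d/\theta^2)$ |

None of these exponents can be improved.

**Theorem 1.3.** *Fix a class in the table, with $\kappa\ge3$. There is $c>0$ with the following property. For all $n\ge1$ and $N\le M\le\infty$, there are a chain $X$ and random fitness functions, every realization of which belongs to the class, such that every $(M,N)$-scheme satisfies*

$$\sup_{\|f\|\le1}\mathbb E\Big|\frac{\gamma_n^N(f)}{\gamma_n(1)}-\eta_n(f)\Big|^2\ge c\,\varepsilon_n,\tag{7}$$

$$\mathbb P\big(\tfrac12\le Z_n\le2\big)\ge\tfrac12\ \Longrightarrow\ \forall q\ge2,\quad \mathbb E\big\|\mathbb P_n^{(N,q)}-\eta_n^{\otimes q}\big\|_{\rm tv}\ge c\min(1,q^2\varepsilon_n).\tag{8}$$

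*Here $\mathbb P$ and $\mathbb E$ also average over the fitness functions, while $\mathbb P_n^{(N,q)}$ is computed given them.*

The two theorems give the exact range of increasing propagation of chaos.

**Corollary 1.4.** *Fix a class in the table, with $\kappa\ge3$. Let $n\ge1$, $q\ge2$ and a multiple $M$ of $N$ depend on $N$. There are schemes for which $Z_n\to1$ in probability and $\|\mathbb P_n^{(N,q)}-\eta_n^{\otimes q}\|_{\rm tv}\to0$, uniformly over the class, if and only if*

$$q^2n=o(M)\qquad\text{and}\qquad q^2n^\beta=o(N).$$

**Remark 1.5.** (i) If $M=N$, or if $\alpha=1$, then $\varepsilon_n$ has the classical order $n/N$. In these cases no resampling method improves the worst-case order.

(ii) The uniform mixing condition (10) of [8], imposed on the marginal model, implies $(\mathscr D)_\infty$. Then $N$ survivors represent the path measure for a time of order $\min(M,N^2)$, on any state space and without smoothness.

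(iii) With random mutation the gain is in the number of survivors, since order $n$ offspring remain necessary. Under $(\mathscr M)_{d,\theta}$ the version with $M=\infty$ evaluates only $dN$ fitness values per step. A fixed accuracy then requires $O(n^{1+\beta})$ evaluations in all, whereas the classical bound requires order $n^2$.

(iv) The lower bounds are worst-case statements. They do not cover biased methods, methods that use future fitness values, or backward smoothers [6], which recombine stored paths.

### 1.3. Notes and contents

For the multinomial model, estimates of order $n/N$ are given in [3, 4, 5]. Del Moral, Gerber and Jasra [7] recently obtained this order for the mean square error of genealogical trees on noncompact spaces. The collapse of the tree is studied in [12], and its convergence to Kingman's coalescent in [14].

Optimal selection has mostly been studied one step at a time. Fearnhead and Clifford [10] solve a one-step reduction problem with unequal weights. Gerber, Chopin and Whiteley [11] and Li, Wang, Deng and Liu [17] reduce the resampling variance by sorting in Euclidean space. Webber [20] identifies the expected future contribution as the best sorting coordinate, but an online rule does not know this function. Kernel methods were brought into particle filtering in [16]. We know of no earlier determination of the optimal dependence on the horizon for arbitrary path functionals.

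Our construction borrows stratified resampling from [13] and repeated halving from kernel thinning [9]. Its independent blocks recall the islands of [19]. Lemma 2.1 is, up to its constant, a theorem of Kulkarni, Reis and Rothvoss [15]. The proof by three Gaussian walks is due to Aden-Ali [1], building on [18], and a Metropolis form of it is used in [2]. We include it to make the rule explicit. Our contributions are the arrangement of these tools along the genealogy, the resulting path-space estimates and the lower bounds.

Section 2 describes the model and treats the examples. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3 and can be read independently.

## 2. Balanced path-valued particle systems

### 2.1. Balanced signs

**Lemma 2.1** ([1, 15]). *Let $v_1,\dots,v_m$ lie in the unit ball of a Hilbert space. There are centered random signs $\sigma_1,\dots,\sigma_m$ such that, for every segment $J$ and vector $u$,*

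$$\mathbb E\exp\sum_{t\in J}\sigma_t\langle v_t,u\rangle\le\exp(18|u|^2).$$

*Proof.* Start three walks from standard Gaussian vectors in the span of the $v_t$. At time $t$, a walk at $w$ moves by $\pm v_t$ with probabilities

$$a_\pm(w)=\tfrac13\min\big(1,e^{\mp\langle w,v_t\rangle-|v_t|^2/2}\big),$$

and otherwise stays. This Metropolis transition preserves the standard Gaussian law. Moreover $a_++a_-\ge1/3$: either one minimum equals $1$, or the sum is at least $\frac23e^{-1/2}$.

Give the walks independent types $+$, $-$ or $*$, with probabilities $1-3a_-$, $1-3a_+$ and $3a_++3a_--1$. In units of $v_t$, let a walk of type $\pm$ step by $\pm1$ with probability $1/3$ and otherwise stay. Let a walk of type $*$ step uniformly in $\{-1,0,1\}$. This reproduces the Metropolis transition.

List the walks of type $*$ first. Write $s_j$ for the sign of walk $j$ when its type is not $*$, and let $\zeta$ be a fair sign. Couple the steps according to the number of walks of type $*$.

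- *None.* One uniformly chosen walk steps by its sign.
- *One.* Take $(s_2,0,0)$ with probability $1/3$. Take each of $(-s_2,0,0)$, $(0,s_2,0)$, $(0,0,s_3)$, $(-s_2,s_2,s_3)$ with probability $1/6$.
- *Two.* Take each of $(\zeta,0,0)$, $(0,\zeta,0)$, $(\zeta,-\zeta,s_3)$ with probability $1/3$.
- *Three.* With probability $1/2$, one uniformly chosen walk steps by $\zeta$. Otherwise take uniformly one of the six nonconstant elements of $\{-1,1\}^3$.

The marginals are correct, and the sum $\sigma_t$ of the three steps is $\pm1$. It is centered because $a_-(w)=a_+(-w)$. Finally, $\sum_{t\in J}\sigma_tv_t$ telescopes into a sum of six standard Gaussian vectors, and Hölder's inequality gives the bound. ∎

### 2.2. Description of the model

Generation $-1$ consists of $N$ numbered *founders* carrying the empty path, and $z_{-1}=1$. The model produces ordered survivors $\widehat\xi_k^1,\dots,\widehat\xi_k^N$ and the measure $\gamma_k^N=(z_k/N)\sum_j\delta_{\widehat\xi_k^j}$.

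*Mutation.* Each survivor of generation $k-1$ has $M/N$ independent children drawn from $K_k$. The children $\xi_k^i$ are listed parent by parent, with weights $w_k^i=z_{k-1}g_k(\xi_k^i)/M$. We put $z_k=\sum_iw_k^i$.

In the version with $M=\infty$, each founder has one random child. At later times a survivor $x$ has all its possible children $y$, with weights $z_{k-1}Q_k(x,\{y\})/N$.

*Strata.* Cut $[0,N)$ into consecutive intervals of lengths $Nw_k^i/z_k$, one for each offspring. The $j$th *stratum* is $[j-1,j)$. Let $\mu_j$ be the law of the offspring whose interval contains a uniform point of this stratum. Survivor $j$ will have law $\mu_j$, so selection is unbiased:

$$\frac{z_k}N\sum_j\mu_j=\sum_iw_k^i\delta_{\xi_k^i}.\tag{9}$$

Selection also preserves order. Hence the descendants of a segment of individuals form a segment in every later generation.

*Tribes and blocks.* Let $b_k$ be the least power of $2$ with $b_k\ge(k+1)^\beta$. Cut the founders into segments of length $b_k$, the last one possibly shorter. Their sets of descendants are the *tribes* at time $k$. The strata lying entirely within the intervals of one tribe form a *block*. Every other stratum is a block by itself. Given the offspring, the blocks are treated independently.

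*Selection in a block.* Suppose the block has $m$ strata, and put $L=\lceil\log_2m\rceil$ and $\phi=\phi_{k,b_k}$. Divide each stratum into $2^L$ equal parts. Draw independently one candidate offspring from each part, by means of a uniform point.

We then play $L$ rounds. In each round, pair consecutive candidates within each stratum. If a pair consists of two copies of one offspring, keep one copy. List the other pairs $(y_t,y'_t)$ from left to right, and apply Lemma 2.1 to

$$v_t=2^{-1/2}\big(\tfrac12(\phi(y_t)-\phi(y'_t)),\ \mathbf e_t\big),$$

where the $\mathbf e_t$ are new orthonormal vectors. Keep $y_t$ if $\sigma_t=1$ and $y'_t$ otherwise. The last candidate in stratum $j$ is $\widehat\xi_k^j$.

The candidates remain ordered, so selection uses $O(\log(2N))$ steps of the walks per offspring. Only inner products of values of $\phi$ are needed.

**Lemma 2.2.** *Given the offspring, $\widehat\xi_k^j$ has law $\mu_j$. If $J$ is a segment of strata in one block and $f=\langle\phi,u\rangle+e$, then, conditionally on the offspring,*

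$$\mathbb E\exp\sum_{j\in J}\big(f(\widehat\xi_k^j)-\mu_j(f)\big)\le\exp\big(73(|u|^2+|J|\,\|e\|^2)\big).$$

*Proof.* Follow the average of $f$ over the candidates in each stratum. Initially its mean is $\mu_j(f)$. The round that begins with $2^i$ candidates per stratum changes it by

$$2^{1-i}\sum_t\sigma_t\,\tfrac12\big(f(y_t)-f(y'_t)\big),$$

the sum running over the pairs in that stratum. The signs are centered and $f$ is arbitrary, which proves the first assertion.

Now sum the averages over $j\in J$. By Hoeffding's lemma, the initial draw contributes at most $|J|2^{-L}\|f\|^2/2\le|u|^2+\|e\|^2$ to the exponent. The pairs belonging to $J$ form a segment. In Lemma 2.1 we represent their values $\frac12(e(y_t)-e(y'_t))$ on the coordinates $\mathbf e_t$. Given the earlier rounds, the round above then contributes at most

$$36\cdot4^{1-i}\big(|u|^2+|J|2^{i-1}\|e\|^2\big).$$

The sum over $i\ge1$ is $48|u|^2+72|J|\|e\|^2$. ∎

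### 2.3. Examples

**Proposition 2.3.** *Each class in the table satisfies $(\mathscr G)$ and $(\mathscr H)_\tau$, with a possibly larger constant and with maps that do not depend on the fitness functions. Under $(\mathscr D)_\alpha$ the maps do not depend on $b$.*

*Proof.* Condition $(\mathscr G)$ is immediate. Write $\bar h=h_{k,n}/\inf h_{k,n}$.

Under $(\mathscr D)_\alpha$, put $l=l_{k+1}$ and $\lambda=\lambda_{k+1}$. Then $\bar h(x)=\int l(x,y)f(y)\lambda(dy)$ with $0\le f\le\kappa^2$. Indeed, take $f=g_{k+1}h_{k+1,n}/\inf h_{k,n}$ if $k<n$, and $f=1$ if $k=n$. For $\alpha\ge2$ we use $\phi(x)=l(x,\cdot)/\kappa\in\mathbb L_2(\lambda)$, $u=\kappa f$ and $e=0$.

For $\alpha<2$ we work in $\mathbb L_2(\lambda\otimes dt)$, $t>0$, with

$$\phi(x)(y,t)=\kappa^{-\alpha/2}t^{(\alpha-1)/2}1_{t<l(x,y)},\qquad u(y,t)=\kappa^{\alpha/2}f(y)t^{(1-\alpha)/2}1_{t<R}.$$

Then $|\phi(x)|\le1$, $|u|^2\le CR^{2-\alpha}$ and $\langle\phi(x),u\rangle=\int\min(l(x,\cdot),R)f\,d\lambda$. Since $(l-R)_+\le R^{1-\alpha}l^\alpha$, the remainder satisfies $\|e\|\le CR^{1-\alpha}$. Choose $R=b^{1/\alpha}$.

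Under $(\mathscr M)_{d,\theta}$, append the same letters to two words that share their last $j$ letters. This shows that their values of $\log\bar h$ differ by at most $\kappa\theta^j/(1-\theta)$. Let $h^j(x)$ be the infimum of $\bar h$ over the words with the same last $j$ letters as $x$, and let $h^{-1}=0$. Both $\bar h-h^j$ and $h^j-h^{j-1}$ are then bounded by $C\theta^j$.

Let $J$ be the least integer with $d^J\ge b$. Choose $c_j>0$ with $c_j^2$ proportional to $(d\theta^2)^{j/2}$ and $\sum_{j=0}^Jc_j^2=1$. Using orthonormal vectors indexed by finite words, set

$$\phi_{k,b}(x)=\sum_{j=0}^Jc_j\mathbf e_{(\text{last }j\text{ letters of }x)},\qquad u=\sum_{j=0}^Jc_j^{-1}\sum_{w\text{ of length }j}(h^j-h^{j-1})(w)\,\mathbf e_w.$$

Then $\langle\phi_{k,b},u\rangle=h^J$. Since $d\theta^2=d^\tau>1$,

$$|u|^2\le C\Big(\sum_{j=0}^J(d\theta^2)^{j/2}\Big)^2\le Cb^\tau,\qquad b\|e\|^2\le C(d\theta^2)^J\le Cb^\tau.\qquad∎$$

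**Example 2.4.** Consider a Markov model with transitions $K'_k$, whose fitness depends on the current state and satisfies $(\mathscr G)$. Suppose that

$$\int\Big(\frac{dK'_k(x,\cdot)}{dK'_k(y,\cdot)}\Big)^2dK'_k(y,\cdot)\le\chi\qquad\text{for all }k,x,y.$$

This covers Gaussian mutations with bounded mean and fixed nonsingular covariance. The Cauchy–Schwarz inequality gives $K'_kf(x)^2\le\chi\|f\|K'_kf(y)$ for $f\ge0$. Hence $r_k=\sup h_{k,n}/\inf h_{k,n}$ satisfies $r_k^2\le\chi\kappa r_{k+1}$, and $r_k\le\chi\kappa$ by backward induction. The model satisfies $(\mathscr D)_2$.

## 3. Strong propagation of chaos

The proof of Theorem 1.2 uses two properties of the balanced model. Balancing keeps the masses of large families stable. Independence of the blocks makes lines from different large families behave as independent samples.

### 3.1. Mass estimates

Fix $n$ and put $h_k=h_{k,n}/\gamma_n(1)$, so that $Q_kh_k=h_{k-1}$ and $h_{-1}=1$. Let $\mathscr F_k$ describe the system up to selection at time $k$. A *family* is the set of descendants of a segment of survivors or founders. Its masses before and after selection are

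$$\widetilde S_k(A)=\sum_{i\in A}w_k^ih_k(\xi_k^i),\qquad S_k(A)=\frac{z_k}N\sum_{j\in A}h_k(\widehat\xi_k^j).$$

By (9), $S_k(A)$ is a martingale. For the whole population we write $\widetilde S_k$ and $S_k$. Thus $S_{-1}=1$ and $S_n=Z_n$.

We say that $\Delta$ is *subgaussian with parameter $V$* if $\mathbb Ee^{t\Delta}\le e^{t^2V}$ for all real $t$. This implies $\mathbb E\Delta^2\le2V$ and $\mathbb E\Delta^4\le CV^2$.

**Lemma 3.1.** *Let $A$ be a family defined before time $k$ which meets at most $\nu\ge1$ tribes at time $k$, where $\nu$ is $\mathscr F_{k-1}$-measurable. Let $b=b_k$. Given $\mathscr F_{k-1}$, the increment $S_k(A)-S_{k-1}(A)$ is subgaussian with parameter*

$$C\Big(\frac1M+\frac{b^{\tau-1}}N\Big)S_{k-1}S_{k-1}(A)+C\frac{\nu b^\tau}{N^2}S_{k-1}^2.\tag{10}$$

*If the maps do not depend on $b$ and $k\ge1$, this holds for every $b\ge1$.*

*Proof.* Consider mutation first. Put $a=z_{k-1}\inf(g_kh_k)/M$, so that $a\le S_{k-1}/M$. The summands of $\widetilde S_k(A)$ are independent and lie in $[a,Ca]$. Their sum has mean $S_{k-1}(A)$, so there are at most $S_{k-1}(A)/a$ of them. By Hoeffding's lemma, $\widetilde S_k(A)-S_{k-1}(A)$ is subgaussian with parameter $CS_{k-1}S_{k-1}(A)/M$. Moreover,

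$$\widetilde S_k(A)\le CS_{k-1}(A),\qquad \widetilde S_k\le CS_{k-1}.\tag{11}$$

When $M=\infty$, this increment vanishes for $k\ge1$. For $k=0$ the argument applies with $N$ in place of $M$, which (10) allows because $b_0=1$.

Now condition on the offspring. Put $a'=z_k\inf h_k/N\le\widetilde S_k/N$, and write $\bar h=h_k/\inf h_k=\langle\phi,u\rangle+e$ as in $(\mathscr H)_\tau$. The offspring of $A$ cover an interval $\Lambda\subset[0,N)$ of length $|\Lambda|\le\widetilde S_k(A)/a'$, and

$$S_k(A)-\widetilde S_k(A)=a'\sum_j\big((1_A\bar h)(\widehat\xi_k^j)-\mu_j(1_A\bar h)\big).$$

The strata contained in $\Lambda$ form at most $2\nu$ segments lying in different, hence independent, blocks. Lemma 2.2 applies to each of them. At most two other strata meet $\Lambda$, and their terms are centered and bounded by $Ca'$. Separating these by the Cauchy–Schwarz inequality, we obtain the parameter

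$$Ca'^2\big(1+\nu|u|^2+|\Lambda|\|e\|^2\big)\le C\nu b^\tau a'^2+Cb^{\tau-1}a'\widetilde S_k(A).$$

By (11), this is bounded by the $\mathscr F_{k-1}$-measurable quantity (10). The parameters of the two stages therefore add. ∎

Put $\delta_k=1/M+b_k^{\tau-1}/N$. Since $\beta(\tau-1)=\beta-1$ and $\beta\ge1/2$,

$$\sum_{k=0}^n\delta_k\le\frac{n+1}M+\frac1N\sum_{k=0}^n(k+1)^{\beta-1}\le2\varepsilon_n.\tag{12}$$

Until the end of Section 3.2 we assume $\varepsilon=\varepsilon_n\le1$. Let $\bar b$ be the least power of $2$ with $\bar b\ge N\varepsilon$. Then $b_k\le\bar b\le2N\varepsilon$ for $k\le n$. Cut the founders into segments of length $\bar b$, and call the resulting families *clans*. There are at most $2/\varepsilon$ clans. At each time $k\le n$, a clan is a union of at most $\bar b/b_k$ tribes.

**Lemma 3.2.** *For every $s\ge0$, $\mathbb EZ_n^s\le e^{Cs^2\varepsilon}$. Moreover, summing over the clans,*

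$$\Big\|\sum_TS_n(T)^2\Big\|_{\mathbb L_2}\le C\varepsilon.$$

*Proof.* There are at most $\lceil N/b_k\rceil\le3N/b_k$ tribes. So $S_k-S_{k-1}$ is conditionally subgaussian with parameter $C\delta_kS_{k-1}^2$. The first assertion follows from (12) and

$$S_k^s\le S_{k-1}^s\exp\big(s(S_k-S_{k-1})/S_{k-1}\big).$$

For a clan $T$, the parameter (10) is at most $C\delta_k\big(S_{k-1}S_{k-1}(T)+\varepsilon S_{k-1}^2\big)$. Let $x=\|S_n(T)\|_{\mathbb L_4}$, which is finite. The $\mathbb L_4$-norm of a martingale is nondecreasing, $\|S_n\|_{\mathbb L_4}\le C$ and $S_{-1}(T)\le2\varepsilon$. The inequalities of Burkholder and Minkowski give

$$x^2\le C\varepsilon^2+C\sum_{k=0}^n\|S_k(T)-S_{k-1}(T)\|_{\mathbb L_4}^2\le C\varepsilon^2+C\varepsilon(x+\varepsilon).$$

Hence $x\le C\varepsilon$. Sum $x^2$ over the at most $2/\varepsilon$ clans. ∎

### 3.2. Tensor product estimates on path space

**Lemma 3.3.** *Let $\Gamma_q=\mathbb E\big(Z_n^q(\eta_n^N)^{\otimes q}\big)$. If $q^2\varepsilon\le4$, then $\|\Gamma_q-\eta_n^{\otimes q}\|_{\rm tv}\le Cq^2\varepsilon$.*

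We first deduce the estimates of the theorem and then prove the lemma.

*Proof of (4) and (5).* By unbiasedness, $\Gamma_1=\eta_n$. The mean square error in (5) therefore equals $\Gamma_2(f\otimes f)-\eta_n(f)^2$, and (5) follows.

For (4) we may suppose $q^2\varepsilon\le1$, since the distance is at most $2$. Given $\|F\|\le1$, put

$$\bar F=F-\eta_n^{\otimes q}(F),\qquad U=(\eta_n^N)^{\otimes q}(\bar F),\qquad V=Z_n^q.$$

By Lemma 3.3, applied to $q$ and $2q$, each of

$$|\mathbb E(VU)|=|\Gamma_q(\bar F)|,\qquad \mathbb E(V^2U^2)=\Gamma_{2q}(\bar F\otimes\bar F),\qquad \mathbb E(1-V)^2=1-2\Gamma_q(1)+\Gamma_{2q}(1)$$

is at most $Cq^2\varepsilon$. Now $|U|\le2$ and

$$U=VU+(1-V)VU+(1-V)^2U.$$

The Cauchy–Schwarz inequality, applied to the middle term, gives $|\mathbb EU|\le Cq^2\varepsilon$. This is (4). ∎

*Proof of Lemma 3.3.* We may suppose $q\ge2$. Let $\gamma^N_{k,T}$ and $\widetilde\gamma_{k,T}$ be the weighted measures of the survivors and of the offspring in clan $T$. Fix distinct clans $T_1,\dots,T_q$ and a bounded $F\ge0$ on $E_k^q$. Then

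$$\Big(\bigotimes_i\gamma^N_{k,T_i}\Big)(F)=\Big(\frac{z_k}N\Big)^q\sum_{j_1,\dots,j_q}F(\widehat\xi_k^{j_1},\dots,\widehat\xi_k^{j_q})\prod_i1_{\{\text{survivor }j_i\text{ is in }T_i\}}.$$

The survivors from one block always belong to one clan. Thus a term vanishes if two of its indices lie in the same block. In every other term the survivors are independent given the offspring, with laws $\mu_{j_i}$. Restoring the omitted nonnegative product integrals and using (9), we see that the conditional expectation is at most $(\bigotimes_i\widetilde\gamma_{k,T_i})(F)$.

Mutations in different clans are independent. Consequently

$$\mathbb E\Big(\bigotimes_i\gamma^N_{k,T_i}\,\Big|\,\mathscr F_{k-1}\Big)\le\bigotimes_i\big(\gamma^N_{k-1,T_i}Q_k\big)$$

as measures. Iterating,

$$\mathbb E\Big(\bigotimes_i\gamma^N_{n,T_i}\Big)\le\Big(\prod_iS_{-1}(T_i)\Big)\gamma_n^{\otimes q}.$$

Write $\Gamma_q=\Gamma'+\Gamma''$, where $\Gamma'$ collects the tuples of distinct clans. Since $\sum_TS_{-1}(T)=1$, we have proved $\Gamma'\le\eta_n^{\otimes q}$. By Lemma 3.2 and the Cauchy–Schwarz inequality,

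$$\Gamma''(1)\le\binom q2\mathbb E\Big(Z_n^{q-2}\sum_TS_n(T)^2\Big)\le Cq^2\varepsilon.$$

Finally, $\Gamma_q(1)=\mathbb EZ_n^q\ge1$. The nonnegative measure $\eta_n^{\otimes q}-\Gamma'$ therefore has mass at most $\Gamma''(1)$, and $\|\Gamma_q-\eta_n^{\otimes q}\|_{\rm tv}\le2\Gamma''(1)$. ∎

### 3.3. Uniform coalescence estimates

*Proof of (6).* Now $n$ is arbitrary, and we may suppose $\varepsilon=\varepsilon_{n-p}\le1$. Condition on $\mathscr F_p$ and divide all masses by $S_p$. Cut the survivors at time $p$ into segments of length $\lceil N\varepsilon\rceil$. This gives at most $2/\varepsilon$ families $A$, each with $S_p(A)\le C\varepsilon$.

For $p<k\le n$, apply Lemma 3.1 with $b=b_{k-p}$. We have $b\le b_k$ and $b\le2N\varepsilon$. So there are at most $3N/b$ tribes and $4N/b$ families. Both partitions consist of segments, so the numbers $\nu$ attached to the families can be chosen with sum at most $7N/b$. It follows that

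$$\sum_A\mathbb E\big((S_k(A)-S_{k-1}(A))^2\,\big|\,\mathscr F_{k-1}\big)\le C\delta_{k-p}S_{k-1}^2,$$

and the same bound holds for the increment of $S_k$. By (12),

$$\mathbb E(S_n-1)^2\le\prod_{k=p+1}^n(1+C\delta_{k-p})-1\le C\varepsilon,\qquad \mathbb E\sum_AS_n(A)^2\le C\varepsilon.$$

Since $h_n$ is constant, $S_n(A)/S_n$ is the proportion of the final population in $A$. Two lines with the same ancestor lie in the same family. The probability in (6) is thus at most

$$\mathbb P(S_n<1/2)+4\,\mathbb E\sum_AS_n(A)^2\le C\varepsilon.\qquad∎$$

## 4. Lower bounds

A family with few survivors cannot reproduce the conditional law of the current state. The next fitness function then changes its mass by a random amount, which an unbiased scheme cannot take back. Repeated changes of this kind extinguish the small families.

### 4.1. Description of the models

In all the models below, $g_0=1$ and $X'_0$ is identified, up to a null set, with a uniform point of the circle. For words we use the expansion in base $d$.

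*First case: $n/M\ge n^\beta/N$.* Let the $X'_k$, $k\ge1$, be independent and uniform on two letters, written $\pm1$. Put $g_k=1+X'_k/2$, and $g_k=1$ on any unused letter. Then $\gamma_k(1)=1$, and the model belongs to every class in the table.

*Second case: $n/M<n^\beta/N$.* Choose an integer $D$ with $n^\beta\le D\le Cn^\beta$. Each path $x$ will have a *cell* $i(x)\in\{1,\dots,D\}$. For $k\ge1$, $g_k$ will depend on a vector $Y_k$ in one of the two sets

$$\mathscr Y_1=\{\pm\mathbf e_1,\dots,\pm\mathbf e_D\},\qquad \mathscr Y_\infty=\{-1,1\}^D.$$

Under the uniform law on these sets the coordinates are centered and orthogonal, with second moments $v=1/D$ and $v=1$ respectively. Let $\bar\pi_k$ be the law of the cell under $\eta_k$. We arrange that, for some $0<\delta\le1/4$,

$$K_kg_k(x)=1+\delta Y_k(i(x)),\qquad \delta^2v=\frac{D^{\tau-1}}{16},\qquad \max_i\bar\pi_k(i)\le\frac CD.\tag{13}$$

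For $(\mathscr D)_\alpha$, let $X'_0=U_0$ and $X'_k=(U_k,V_k)$. Here $U_k$ is uniform on $(0,D]$, independent of $V_k$ and of the past, and the cell is $\lceil U_k\rceil$. Put $g_k=1+\frac12\langle V_k,Y_k\rangle$. The law of $V_k$ depends on the previous cell $i$ as follows.

- If $\alpha\ge2$, it has density $y\mapsto1+y(i)/2$ with respect to the uniform law on $\mathscr Y_\infty$. We take $Y_k\in\mathscr Y_1$ and $\delta=1/4$.
- If $\alpha<2$, put $\delta=D^{1/\alpha-1}/4$. Then $V_k=\mathbf e_i$ with probability $2\delta$, and otherwise $V_k$ is uniform on $\mathscr Y_1$. We take $Y_k\in\mathscr Y_\infty$. The density has $\mathbb L_\alpha$-norm at most $1+2\delta(2D)^{1-1/\alpha}\le2$.

In both models $\bar\pi_k$ is uniform, $1/2\le g_k\le3/2$, and $h_{k,n}$ is proportional to $K_{k+1}g_{k+1}$ for $k<n$. So (13) holds, and the models lie in $(\mathscr D)_\alpha$ with $\kappa=3$.

For $(\mathscr M)_{d,\theta}$, take uniform letters and $D=d^J$. The cell consists of the last $J$ letters. Put

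$$g_k(X_k)=1+\delta Y_k(i(X_{k-1})),\qquad \delta=\theta^J/4,\qquad Y_k\in\mathscr Y_\infty.$$

The function $\log g_k$ depends only on the last $J+1$ letters and has oscillation at most $\theta^J$, so the model belongs to the class. The last $J$ letters of $X_k$ enter at most $J$ factors of (1). Hence $\bar\pi_k\le e^{J\theta^J}/D\le C/D$. As $\theta^2=d^{\tau-1}$, (13) holds.

It remains to randomize the fitness. Given $Y_1,\dots,Y_{k-1}$, draw $Y_k$ with density

$$1+\delta\langle\bar\pi_{k-1},Y_k\rangle=\gamma_k(1)/\gamma_{k-1}(1)\tag{14}$$

with respect to the uniform law. This is the law of the observations in the filtering problem with likelihoods $g_k$. Because the scheme is online, (14) is also the conditional density of $Y_k$ given everything that happened before step $k$.

### 4.2. Extinction of small families

Fix a scheme. For each starting point $a$ present in $\gamma_0^N$, let

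$$R_k(a)=\frac{\gamma_k^N(\{x:x'_0=a\})}{\gamma_k(1)},\qquad B_k(s)=\sum_aR_k(a)1_{R_k(a)\le s}.$$

By nonnegativity and unbiasedness, no new starting point can appear. Thus $\sum_aR_k(a)=Z_k$, which has mean $1$.

**Lemma 4.1.** *In the model of Section 4.1, $\mathbb EB_n(\omega\varepsilon_n)\le C\omega^{1/3}$ for all $0<\omega<1$.*

*Proof.* The function $\psi_s(x)=sx/(s+x)$ is concave, and $\psi_s''\le-2/(27s)$ on $[0,2s]$. Thus, if $0\le x\le s$ and $\rho\in[0,2]$ has mean $1$,

$$\mathbb E\psi_s(x\rho)\le\psi_s(x)-\frac{x^2\operatorname{Var}\rho}{27s}.\tag{15}$$

We split the steps into stages along which every mass $R(a)$ is a martingale. At any stage, let $B(s)$ be the sum of the masses not exceeding $s$, and let $\Psi(s)=\sum_a\psi_s(R(a))$. Then $\mathbb E\Psi(s)$ is nonincreasing and lies in $[0,1]$.

In the first case we use the stages of Definition 1.1. If $M_a$ of the $M$ parents start from $a$, mutation multiplies their total mass by a weighted mean of $M_a$ independent variables $1\pm\frac12$. This factor has variance at least $1/(4M_a)$. The Cauchy–Schwarz inequality gives

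$$\sum_{a:\,0<R(a)\le s}\frac{R(a)^2}{M_a}\ge\frac{B(s)^2}M.$$

By (15), each mutation stage lowers $\mathbb E\Psi(s)$ by at least $c(\mathbb EB(s))^2/(sM)$. Summing over $k=1,\dots,n$, we find a stage at which $(\mathbb EB(s))^2\le CsM/n$.

In the second case, the first stage of step $k$ reveals $Y_k$ and replaces $R_{k-1}(a)$ by the conditional mean of $R_k(a)$. The second stage is the rest of the step. Let $\pi_a$ be the weighted distribution of the cells among the $N_a$ atoms of $\gamma^N_{k-1}$ that start from $a$. The first stage multiplies $R_{k-1}(a)$ by

$$\rho_a=\frac{1+\delta\langle\pi_a,Y_k\rangle}{1+\delta\langle\bar\pi_{k-1},Y_k\rangle}\le\frac53.$$

By (14), this factor has conditional mean $1$. Since $|\pi_a|^2\ge1/N_a$ and $|\bar\pi_{k-1}|^2\le C/D$, (13) gives

$$\operatorname{Var}\rho_a\ge\frac45\delta^2v\,|\pi_a-\bar\pi_{k-1}|^2\ge\frac{D^{\tau-1}}{20}\Big(\frac1{2N_a}-\frac CD\Big).$$

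We have $\sum_aN_a\le N$ and $\mathbb E\sum_aR(a)^21_{R(a)\le s}\le s$. By (15) and the Cauchy–Schwarz inequality, this stage lowers $\mathbb E\Psi(s)$ by at least

$$\frac{D^{\tau-1}}{540\,s}\Big(\frac{(\mathbb EB_{k-1}(s))^2}{2N}-\frac{Cs}D\Big).$$

Summing over $k=1,\dots,n$, we find a stage at which

$$(\mathbb EB(s))^2\le CsN\Big(\frac{D^{1-\tau}}n+\frac1D\Big)\le\frac{CsN}{n^\beta}.$$

Since $\varepsilon_n\le4\max(n/M,n^\beta/N)$, in both cases some stage satisfies $\mathbb EB(s)\le C\sqrt{s/\varepsilon_n}$. For any $s'>0$ and $x\ge0$,

$$\tfrac12x1_{x\le s'}\le\psi_{s'}(x)\le x1_{x\le s}+\frac{s'}sx.$$

The monotonicity of $\mathbb E\Psi(s')$ between that stage and time $n$ yields

$$\mathbb EB_n(s')\le C\sqrt{s/\varepsilon_n}+2s'/s.$$

Choose $s'=\omega\varepsilon_n$ and $s=\omega^{2/3}\varepsilon_n$. ∎

*Proof of Theorem 1.3.* Fix $\omega$, depending only on the class, such that $B=B_n(\omega\varepsilon_n)$ has mean at most $1/16$. By the definition of $B$,

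$$\sum_aR_n(a)^2\ge\omega\varepsilon_n(Z_n-B).\tag{16}$$

The left side therefore has mean at least $\frac{15}{16}\omega\varepsilon_n$.

Let $\mu$ be the image of $\gamma_n^N/\gamma_n(1)-\eta_n$ on the circle under the initial coordinate. The image of $\eta_n$ has no atoms, so the atoms of $\mu$ have masses $R_n(a)$. Wiener's lemma states that the Cesàro means of the squared Fourier coefficients $|\widehat\mu(j)|^2$ converge to the sum of the squared atoms. By Fatou's lemma, $\mathbb E|\widehat\mu(j)|^2\ge\omega\varepsilon_n/2$ for some $j$. Either the sine or the cosine of that frequency proves (7).

Now assume the hypothesis of (8). Markov's inequality gives $\mathbb P(B>1/4)\le1/4$. So, with probability at least $1/4$, we have both $1/2\le Z_n\le2$ and $B\le1/4$. Put $m_a=R_n(a)/Z_n$. On this event, (16) gives $\sum_am_a^2\ge\omega\varepsilon_n/4$.

Given the population, let $W$ count the pairs among $q$ sampled lines that have the same starting point. Its mean is $\lambda=\binom q2\sum_am_a^2$. Since $\sum_am_a^3\le(\sum_am_a^2)^{3/2}$,

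$$\mathbb EW^2\le\lambda+q^3\sum_am_a^3+\lambda^2\le\lambda+8\lambda^{3/2}+\lambda^2.$$

Hence $W>0$ with conditional probability at least $\lambda^2/\mathbb EW^2\ge\min(1,\lambda)/10$. Averaging, two sampled lines have the same starting point with probability at least $c\min(1,q^2\varepsilon_n)$. Under $\eta_n^{\otimes q}$ this event has probability zero, which proves (8). ∎
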